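# Lossless Subgraph Extraction for Inductive Relation Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgraph methods for relation prediction, beginning with GraIL, assume that the evidence for a link lies in the *enclosing subgraph*, which is spanned by all simple paths between the two target entities. They then keep only a few hops of it. We ask when this truncation is free, and which nodes it must keep. We show that the answer is the *robust core*: the largest subgraph in which every node stays close to the targets after any one other node is deleted. Every first-order rule of quantifier rank $q$, and every network with $q$ nested aggregations, that is determined by the enclosing subgraph is already determined by its core of radius $2^q-1$. The core also loses no worst-case accuracy when such a model only approximates the rule. As a consequence, $2^q-1$ hops are necessary and sufficient for GraIL's extraction procedure. Keeping only the nodes on short paths behaves differently: paths of length $\Theta(4^q)$ are necessary and sufficient, and for directed paths no length is enough.

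## 1 Introduction

Inductive relation prediction scores a candidate triple $(u,r_t,v)$ from the structure of a knowledge graph (KG), without using the identities of its entities. GraIL (Teru et al., 2020) does this in two stages: it extracts a subgraph around $u$ and $v$, and it applies a graph neural network (GNN) to that subgraph.

The first stage involves two decisions. One is a modelling assumption: only nodes on paths between $u$ and $v$ matter. We call a rule with this property *path-determined*. The other is a truncation: the $k$-hop neighborhoods of the targets are intersected and pruned. Teru et al. observe that this retains all paths of length at most $k+1$, which justifies the truncation for rules whose body is one short path.

Many path-determined rules have a different form. Consider

$$\exists Z.\ \mathtt{flagged}(Z)\wedge \forall C\ne Z.\ \mathrm{dist}_{G-C}(Z,\{X,Y\})\le r\ \longrightarrow\ (X,\mathtt{exposed\_to},Y).\tag{1}$$

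The body asks for a flagged entity that stays near the targets whichever other entity is removed. Such an entity lies on a path between the targets, so the rule is path-determined. It only mentions distances up to $r$. Yet, as we will see, the shortest path between the targets through $Z$ can have length about $r^2/4$. It is therefore not clear that the modelling assumption justifies any truncation for general rules.

**Present work.** We prove that it does, and we identify the subgraph that is needed. The $k$-robust core lies between the union of paths of length at most $k+1$ and GraIL's $k$-hop subgraph. Our main theorem places any finite set of examples inside one KG, with their enclosing subgraphs unchanged, so that models of the corresponding depth cannot separate examples with the same core. This gives a characterization of path-determined models, a version for approximate models, and a preservation theorem for first-order logic over finite graphs.

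We then find how many hops, and how long paths, are needed for lossless extraction. Finally, we show that GraIL's choice to ignore edge directions during extraction is essential for any bound on path length.

## 2 Related Work

**Subgraph extraction.** Zhang & Chen (2018) show that $\gamma$-decaying heuristics can be approximated from local subgraphs. Our results need no decay assumption. Wang et al. (2023) report that GraIL's subgraphs lose relevant paths at two hops and contain irrelevant nodes at three, and they propose extraction procedures designed to preserve reasoning paths. Liu et al. (2023) suppress irrelevant rules inside the network, and Mai et al. (2021) extract directed subgraphs. Information outside the enclosing subgraph can also help on real data (Xu et al., 2022). We study the consequences of the path assumption and do not test the assumption itself.

**Logical expressiveness of GNNs.** Barceló et al. (2020), Huang et al. (2023) and Qiu et al. (2024) describe the formulas that an architecture can evaluate on the graph it receives. We ask which graph it needs to receive. Our aggregation expressions follow the approach of Geerts & Reutter (2022).

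**Locality in logic.** First-order logic is local (Gaifman, 1982), and so are its counting extensions, with radius $2^q-1$ at rank $q$ (Libkin, 2000). Lemma 1 below is a version of this known fact, proved by a bijection argument in the style of Hella (1996).

The closest result to ours is due to Otto (2004): a formula of rank $q$ that is invariant under adding disjoint components depends only on a ball of radius $2^q-1$. Abramsky & Marsden (2021) and Lopez (2022) give related preservation theorems. We borrow Otto's idea of padding a structure with copies. His theorem applies to path-determined formulas, but its conclusion implies no bound on path length (Section 4.3), and it assumes exact invariance. We glue copies at cut nodes, in a pattern that performs all the required deletions within one graph.

**Fault-tolerant distances.** Quadratic bounds between the fault-tolerant diameter and the wide diameter of 2-connected graphs are known (Yin et al., 2005). Lemma 5 is a bound of this kind, and we include a proof for completeness.

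## 3 Proposed Approach

A KG is a finite set of nodes with a set of triples over a fixed finite set of relations. Loops are allowed and can encode unary predicates such as $\mathtt{flagged}$. Unless stated otherwise, paths are simple and ignore directions.

An *instance* is $I=(G,u,v)$ with $u\neq v$, and $S=\{u,v\}$ is its set of *targets*. Subgraphs of an instance are induced and contain $S$. A *score* is an isomorphism-invariant function of instances, with values in any set. The target relation is fixed throughout.

### 3.1 Extraction Details

**Existing subgraphs.** We use three subgraphs from Teru et al. (2020).

- $E(I)$, the enclosing subgraph, consists of $S$ and all nodes on $u$–$v$ paths.
- $P_L(I)$ consists of $S$ and all nodes on $u$–$v$ paths of length at most $L$.
- $N_k(I)$ starts from $S$ and the nodes within distance $k$ of both targets. It then prunes non-targets that are isolated, or farther than $k$ from a target, in that subgraph.

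Our results hold whether this pruning is done once or repeatedly, and whether or not distances to one target must avoid the other. A score $f$ is **path-determined** if $f(I)=f(E(I))$ for all $I$.

**The robust core.** The *robust distance* of a node $w$ is

$$\rho_I(w)=\max_{c\ne w}\ \mathrm{dist}_{G-c}\big(w,\ S\setminus\{c\}\big).$$

Let $R_r(I)$ be the subgraph on $\{w:\rho_I(w)\le r\}$. A set $X\supseteq S$ is *$r$-robust* if, for all $w\in X$ and $c\ne w$, there is a path of length at most $r$ from $w$ to $S$ inside $X\setminus\{c\}$. It is enough to check $c\in X$, so this is a property of $G[X]$ alone. Unions of $r$-robust sets are $r$-robust. The **$r$-robust core** $C_r(I)$ is the subgraph on the largest such set.

**Observation 1.** *For every instance:*

- (a) *Each component of $G-E(I)$ has at most one neighbor in $E(I)$. Hence every path between two nodes of $E(I)$ stays in $E(I)$.*
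- (b) *$w\in E(I)$ if and only if $\rho_I(w)<\infty$. Moreover, $R_r(E(I))=R_r(I)$.*
- (c) *$P_{r+1}(I)\subseteq C_r(I)\subseteq N_r(I)$ and $C_r(I)\subseteq R_r(I)\subseteq E(I)$.*
- (d) *If $C_r(I)\subseteq J\subseteq I$, then $C_r(J)=C_r(I)$.*
- (e) *Repeatedly deleting a node whose current robust distance exceeds $r$ ends at $C_r(I)$.*

The core can be arbitrarily smaller than GraIL's subgraph. Suppose $G$ consists of the targets, a common neighbor, and $n$ leaves attached to that neighbor. For $k\ge2$, the subgraph $N_k$ has $n+3$ nodes and $C_k$ has three.

### 3.2 Scoring Models

We consider two families of models, both with access to the whole KG.

**Aggregation expressions.** These are built from the atoms $[x=y]$ and $[\mathtt{rel}(x,y)]$ by two operations. One applies any function to finitely many expressions. The other applies any function to the multiset of values that an expression takes as one variable ranges over all nodes. The *depth* is the nesting depth of the second operation. An expression with two free variables defines a score.

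Depth $q$ includes first-order formulas of quantifier rank $q$, with or without counting quantifiers. It also includes $q$ layers of networks on node pairs, such as the Edge Transformer (Bergen et al., 2021).

**Message-passing networks.** The initial state of a node records its loops and whether it is $u$, $v$ or neither. Each layer computes a new state from:

- the old state;
- the multiset of neighbor states, tagged with relation and direction;
- the multiset of all states.

The score is a function of the multiset of final states.

Both families share one property. For a target pair $\mathbf a$ and a node $c$ of a graph $H$, let $B_r(H,\mathbf a,c)$ be the subgraph on $c$ and all nodes within distance $r$ of $\mathbf a\setminus\{c\}$ in $H-c$. Two target pairs $\mathbf a,\mathbf b$ are **$r$-twins at $c$** if:

1. no component of $H-c$ meets both pairs; and
2. some isomorphism $B_r(H,\mathbf a,c)\to B_r(H,\mathbf b,c)$ fixes $c$ and maps $\mathbf a$ to $\mathbf b$.

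A score is **$r$-cut-local** if it agrees on all $r$-twins. Scores of depth at most $q$ are $(2^q-1)$-cut-local, and $t$-layer message-passing scores are $2t$-cut-local (Lemmas 1 and 2).

### 3.3 Theoretical Analysis

**Theorem 1.** *Let $r\ge0$ and let $I_1,\dots,I_n$ be instances. There is a finite KG $H$ with target pairs $\mathbf a_1,\dots,\mathbf a_n$ such that:*

1. *$E(H,\mathbf a_i)\cong E(I_i)$ for every $i$;*
2. *if $C_r(I_i)\cong C_r(I_j)$, then $f(H,\mathbf a_i)=f(H,\mathbf a_j)$ for every $r$-cut-local score $f$.*

Thus a dataset with path-determined labels can be padded, without changing any label, so that every $r$-cut-local model predicts from the core alone. The model itself need not be path-determined.

All proofs are in the Appendix, and the idea of this one is as follows. A node of large robust distance is far from the targets once some node $c$ is removed. Gluing the graphs before and after its deletion at $c$ makes their target pairs twins, and gluing at one node creates no new path between targets. Successive deletions use different nodes $c$, so the copies added for one deletion break the symmetry needed for another. We restore all these symmetries in an infinite tree of copies, and then cut it down to a finite graph.

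**Corollary 1.** *A score is path-determined and $r$-cut-local if and only if $f(I)=f(C_r(I))$ for all $I$.*

A trained network is rarely exactly path-determined. The next statement only assumes this of the function being learned. Norms are suprema over all instances.

**Corollary 2.** *Let $\tau$ be a real-valued path-determined score, and let $f$ be $r$-cut-local with $\|f-\tau\|\le\varepsilon$. Then some function $g$ of the $r$-robust core satisfies $\|g-\tau\|\le\varepsilon$. Moreover, $|f(J)-\tau(I)|\le3\varepsilon$ whenever $C_r(I)\subseteq J\subseteq I$.*

These errors do not grow with the number of deleted nodes.

Call a subgraph $J\subseteq I$ **lossless** for a class of scores if $f(J)=f(I)$ for every path-determined $f$ in the class. An extraction procedure is lossless if its output is lossless on every instance. The core is necessary on each individual instance, in the following sense.

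**Theorem 2.** *Let $J$ be a subgraph of $I$.*

- (a) *$J$ is lossless for $r$-cut-local scores if and only if $J\supseteq C_r(I)$.*
- (b) *For $q\ge2$, $J$ is lossless for depth $q$ if $J\supseteq C_{2^q-1}(I)$, and only if $J\supseteq C_{2^{q-2}}(I)$.*

We also obtain a syntax for the first-order rules that satisfy the path assumption. There is a formula $\gamma_s(z;x,y)$ of rank $s+1$ which says that $\rho(z)\le2^s$ for the targets $x,y$ (Appendix D).

**Corollary 3.** *A first-order formula $\varphi(x,y)$ of rank $q$ is path-determined if and only if it is equivalent, on all finite instances, to the formula obtained by restricting each of its quantifiers to $\gamma_q$.*

### 3.4 Extraction Complexity

For $r\geq 1$, the subgraph $R_r$ of a graph with $n$ nodes and $m$ edges can be computed in time $O(r(n+m))$. Build a breadth-first forest from $S$ and discard the nodes of depth greater than $r$. Deleting $c$ changes the distances of its descendants only. Recompute these by a search inside the descendants, initialized along their edges to the other remaining nodes, with a bucket queue truncated at $r$. This costs $O(r)$ plus the total degree of the descendants. Each node has at most $r$ proper ancestors, which gives the bound.

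One pass, applied to $I$ or to $N_r(I)$, retains the core and is therefore lossless for $r$-cut-local scores. At most $n$ passes give the core itself.

## 4 Comparison of Extraction Procedures

We use the core to answer three questions.

1. **Hops.** How many hops does GraIL's procedure need?
2. **Path length.** How long must the paths be if we keep only the nodes on short paths?
3. **Ablation.** Which ingredients of the analysis are necessary?

**Table 1.** The least parameters that give lossless extraction.

| Scores | Hops $k$ in $N_k$ | Length $L$ in $P_L$ |
|---|---|---|
| Path rules of length $\le n$ with distinct entities | $n-1$ | $n$ |
| $r$-cut-local | $r$ | $r^2/4+O(r)$ |
| First-order of rank $q$, or depth $q$ | $2^q-1$ | $\Theta(4^q)$ |
| Message passing with $t$ layers | $2t-1$ or $2t$ | $\Theta(t^2)$ |

The first row is the case considered by Teru et al. (2020).

### 4.1 Number of Hops

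**Theorem 3.** *Let $r,q,t\ge1$. The least $k$ for which $N_k$ is lossless is $r$ for $r$-cut-local scores. It is $2^q-1$ both for depth $q$ and for first-order formulas of rank $q$. It is $2t-1$ or $2t$ for $t$-layer message passing.*

Rank $q$ can express that the targets are within distance $2^q$. Theorem 3 says that the hops needed for this one rule suffice for every path-determined rule of the same rank, including rules with negation, universal quantifiers or counting.

### 4.2 Path Length

**Theorem 4.** *Let $L^*$ be the least $L$ for which $P_L$ is lossless.*

- (a) *For $r$-cut-local scores with $r\ge4$, we have $(r-1)^2/4<L^*\le(r+3)^2/4$.*
- (b) *For depth $q\ge4$, and for first-order formulas of rank $q\geq 4$, we have $(2^{q-2}-1)^2/4<L^*\le(2^{q-1}+1)^2$.*
- (c) *For $t$-layer message passing over at least two relations, $L^*=\Theta(t^2)$.*

So some of the nodes that GraIL retains beyond the paths of length $k+1$ are needed. To remove nodes safely on the basis of path length alone, one must allow quadratically longer paths.

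### 4.3 Ablation Study

**Undirected extraction.** Define $\vec E$ and $\vec P_L$ like $E$ and $P_L$, but with directed paths from $u$ to $v$. Then no analogue of Theorem 4(b) holds.

**Theorem 5.** *There is a first-order formula $\chi(x,y)$ over three relations such that $\chi(I)=\chi(\vec E(I))$ for every instance, while for every $L$ some instance has $\chi(I)\ne\chi(\vec P_L(I))$.*

**Cut-locality.** Ordinary locality cannot replace cut-locality. Restrict an instance to $S$ and its neighbors, take the enclosing subgraph of the result, and let $f$ record whether it contains a loop. This score depends on one hop only. It is path-determined, since it only involves nodes on $u$–$v$ paths.

Now take a path $v,z_1,\dots,z_n$, join every $z_i$ to $u$, and put a single loop on $z_n$. Then $f$ is true, and it becomes false without $z_n$. However, $\rho(z_n)=n$, and the only $u$–$v$ path through $z_n$ has length $n+1$. Hence no $C_r$ and no $P_L$ preserves $f$.

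## 5 Conclusion

For first-order rules and networks of bounded depth, the assumption that only paths between the targets matter implies that a core of bounded robust radius is enough. This justifies GraIL's extraction step far beyond path rules, with a sharp number of hops. It also gives a smaller subgraph with the same guarantee.

The guarantees are worst-case statements over all finite KGs, and we have not measured the effect of core extraction on benchmarks. The factor of four in Theorem 2(b) and the constants in Theorem 4(b) and (c) remain open. The lower bounds for message passing concern the general class of Section 3.2, and we do not claim them for GraIL's particular parameterization.

## References

- Abramsky, S. and Marsden, D. Comonadic semantics for hybrid logic and bounded fragments. arXiv:2110.09844, 2021.
- Barceló, P. et al. The logical expressiveness of graph neural networks. ICLR, 2020.
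- Bergen, L., O'Donnell, T. and Bahdanau, D. Systematic generalization with edge transformers. NeurIPS, 2021.
- Gaifman, H. On local and non-local properties. Herbrand Symposium, 1982.
- Geerts, F. and Reutter, J. Expressiveness and approximation properties of graph neural networks. ICLR, 2022.
- Hella, L. Logical hierarchies in PTIME. *Information and Computation*, 1996.
- Huang, X., Romero, M., Ceylan, İ. and Barceló, P. A theory of link prediction via relational Weisfeiler–Leman on knowledge graphs. NeurIPS, 2023.
- Libkin, L. Logics with counting and local properties. *ACM Transactions on Computational Logic*, 2000.
- Liu, T., Lv, Q., Wang, J., Yang, S. and Chen, H. Learning rule-induced subgraph representations for inductive relation prediction. NeurIPS, 2023.
- Lopez, A. When locality meets preservation. arXiv:2204.02108, 2022.
- Mai, S. et al. Communicative message passing for inductive relation reasoning. AAAI, 2021.
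- Otto, M. Elementary proof of the van Benthem–Rosen characterisation theorem. Technical report, TU Darmstadt, 2004.
- Qiu, H. et al. Understanding expressivity of GNN in rule learning. ICLR, 2024.
- Teru, K., Denis, E. and Hamilton, W. Inductive relation prediction by subgraph reasoning. ICML, 2020. arXiv:1911.06962.
- Wang, J. et al. Learning complete topology-aware correlations between relations for inductive link prediction. arXiv:2309.11528, 2023.
- Xu, X. et al. Subgraph neighboring relations infomax for inductive link prediction on knowledge graphs. arXiv:2208.00850, 2022.
- Yin, J.-H. et al. On the fault-tolerant diameter and wide diameter of ω-connected graphs. *Networks*, 2005.
- Zhang, M. and Chen, Y. Link prediction based on graph neural networks. NeurIPS, 2018.

## A Proof of Observation 1

(a) Add the edge $uv$ to the underlying simple graph. The nodes of $E(I)$ are exactly those of the block containing this edge. An outside component with two neighbors in the block would give a path that enlarges the block, which is impossible.

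(b) Targets have robust distance $0$. If a non-target $w$ lies on a $u$–$v$ path, then one of the two halves of that path avoids any given $c\ne w$. If $w\notin E(I)$, then by (a) at most one deletion separates $w$ from $S$.

For $w\in E(I)$, all paths to $S$ stay in $E(I)$, and deleting a node outside $E(I)$ affects none of them. Hence $\rho_{E(I)}(w)=\rho_I(w)$.

(c) The nodes of a $u$–$v$ path of length at most $r+1$ form an $r$-robust set. Next, take $c=u$ and $c=v$ in the definition of robustness. Each non-target core node reaches each target within $r$ steps, inside the core and avoiding the other target. So the core lies in the initial intersection, and no pruning step can be the first to remove a core node. The remaining inclusions follow from the definitions and (b).

(d) Robustness of $X$ depends only on $G[X]$.

(e) No core node is ever deleted, and the process stops at an $r$-robust set. ∎

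## B Cut-Locality of the Scoring Models

Let $\mathbf a,\mathbf b$ be $r$-twins at $c$ in $H$. Let $Z_s$ be the set of nodes of $H-c$ within distance $s$, in $H-c$, of a target of either pair.

The two balls share only $c$, and no edge joins their other nodes. So the isomorphism between them, together with its inverse, defines an involutive automorphism $\pi$ of $H[Z_r\cup\{c\}]$. It fixes $c$, exchanges $\mathbf a$ and $\mathbf b$, and preserves $Z_s$ for all $s\le r$.

**Lemma 1.** *Scores of depth at most $q$ are $(2^q-1)$-cut-local.*

**Proof.** Let $r=2^q-1$. Let $\alpha$ assign nodes to some variables, and let $A$ be a subset of these variables. For $0\le j\le q$, call $(\alpha,A)$ *$j$-safe* if:

1. $\alpha(A)\subseteq Z_{2^q-2^j}$;
2. each variable outside $A$ is assigned either $c$ or a node at distance greater than $2^j$ in $H-c$ from $O=\alpha(A)\cup\pi\alpha(A)$.

Let $\alpha^A$ be obtained by applying $\pi$ to the values of the variables in $A$. We show by induction on expressions that $e(\alpha)=e(\alpha^A)$ whenever $(\alpha,A)$ is $j$-safe and $e$ has depth at most $j$.

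*Base case.* An atom with no variable in $A$ is unchanged. If each of its variables is in $A$ or is assigned $c$, it is preserved because $\pi$ is an automorphism. In the remaining case, condition 2 makes its arguments distinct and non-adjacent under both assignments.

*Induction step.* Applying a function preserves equality. Suppose $e$ aggregates $e'$ over a variable $z$, which we may take to be fresh. Then $j\ge1$.

Let $D$ be the set of nodes within distance $2^{j-1}$ of $O$ in $H-c$. Then $D\subseteq Z_{2^q-2^{j-1}}\subseteq Z_r$. Since $\pi O=O$, we have $\pi D=D$. Let $\beta$ be the permutation of all nodes that equals $\pi$ on $D$ and the identity elsewhere.

If $w\in D$, then $(\alpha[z\mapsto w],A\cup\{z\})$ is $(j-1)$-safe by the triangle inequality. If $w\notin D$, then $(\alpha[z\mapsto w],A)$ is $(j-1)$-safe by the definition of $D$. In both cases,

$$e'(\alpha[z\mapsto w])=e'(\alpha^A[z\mapsto\beta w]).$$

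So the two aggregated multisets agree, which completes the induction.

Finally, assign $\mathbf a$ to the two free variables, and let $A$ contain those not assigned $c$. This is $q$-safe, and $\alpha^A$ assigns $\mathbf b$. ∎

**Lemma 2.** *Message-passing scores with $t$ layers are $2t$-cut-local.*

**Proof.** Let $r=2t$. Let $h^i$ and $g^i$ be the states after $i$ layers with targets $\mathbf a$ and $\mathbf b$, respectively. We show for $0\le i\le t$ that

$$h^i(z)=g^i(\pi z)\quad (z\in Z_{2t-i}),\qquad h^i(z)=g^i(z)\quad (z\notin Z_i).$$

The second statement includes $z=c$. Let $\beta$ equal $\pi$ on $Z_t$ and the identity elsewhere. The two statements together imply $h^i=g^i\circ\beta$.

Both hold for $i=0$. Assume them for $i-1$. Then the multisets of all states agree, and it remains to compare messages.

- The permutation $\beta$ preserves the triples at $c$, so $c$ receives the same messages in both runs.
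- If $z\in Z_{2t-i}$, the neighbors of $z$ and of $\pi z$ lie in $Z_{2t-i+1}\cup\{c\}$, and $\pi$ matches them.
- If $z\notin Z_i\cup\{c\}$, all neighbors of $z$ lie outside $Z_{i-1}$.

This proves both statements for $i$. At $i=t$, the multisets of final states agree. ∎

## C Proof of Theorem 1

We first connect instances with the same core by small steps. We then realize all these steps in one graph.

An *$r$-chain* is a sequence of KGs $K_0,\dots,K_N$ with the same nodes, loops and target pair $\mathbf s$, together with nodes $c_1,\dots,c_N$, such that

$$B_r(K_{j-1},\mathbf s,c_j)=B_r(K_j,\mathbf s,c_j)\qquad(1\le j\le N).\tag{2}$$

The nodes $c_j$ may repeat and may be targets.

**Lemma 3.** *If $I_1,\dots,I_n$ have isomorphic $r$-robust cores, then some $r$-chain contains, for each $i$, a graph whose enclosing subgraph is isomorphic to $E(I_i)$.*

**Proof.** Identify the cores, including their targets, and make the other nodes of different instances distinct. Extend each instance to the union of the node sets by adding the missing nodes with their loops and no other triples. This changes no enclosing subgraph.

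Follow the deletion process of Observation 1(e) for each $I_i$. Instead of deleting a node $w$, remove its non-loop triples. At that step, some $c\ne w$ has the property that $w$ is farther than $r$ from the targets when $c$ is avoided. So $w$ is outside $B_r(\cdot,\mathbf s,c)$, and the step leaves this ball unchanged.

All $n$ processes end at the same graph. Condition (2) is symmetric, so we can concatenate the processes and their reversals into one chain. ∎

**Lemma 4.** *For every $r$-chain there is a finite KG $H$ with target pairs $\mathbf s_0,\dots,\mathbf s_N$ such that $E(H,\mathbf s_j)\cong E(K_j,\mathbf s)$ for all $j$, and consecutive pairs are $r$-twins.*

**Proof.** For $0\le h\le N$ and $1\le j\le N$, put

$$h*j=\begin{cases}j&\text{if }h<j,\\ j-1&\text{if }h\ge j.\end{cases}$$

Thus $h*j$ is the end of step $j$ that is farther from $h$. We have

$$(j-1)*j=j,\qquad j*j=j-1,\qquad (j-1)*i=j*i\quad(i\ne j).\tag{3}$$

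*Step 1: trees of copies.* For a node $c$, define $T(h,c)$ as follows. Start with a *base copy* of $K_h$. For every $j$ with $c_j\ne c$, attach a fresh $T(h*j,c_j)$ by identifying the nodes $c_j$ of the two base copies. This recursion is carried out level by level and may give an infinite graph. Define $U_h$ in the same way, but with an attachment to its base copy for every $j$.

A copy that is attached at a node receives no attachments at that node. So each node lies in at most $N+1$ copies, and all degrees are finite. Identified nodes have the same loops, so each copy is an induced subgraph.

*Step 2: consecutive trees coincide.* Fix $j$ and put $c=c_j$. By (3), both $U_{j-1}$ and $U_j$ consist of the following graphs, glued together at $c$:

$$T(j-1,c),\qquad T(j,c),\qquad T(j*i,c)\ \text{ for each } i\ne j\text{ with }c_i=c.$$

The base copy of $U_{j-1}$ is that of the first graph, and the base copy of $U_j$ is that of the second. This gives an isomorphism $\theta_j:U_j\to U_{j-1}$.

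The target pairs of these two base copies are $r$-twins at $c$. First, $c$ separates them. Second, by (2), their balls agree within the base copies, and so do the distances to the targets inside these balls. Third, by (3), the same graphs are attached at every node $z\ne c$ of the two base copies. If $z$ is at distance $d\le r$ from the targets when $c$ is avoided, then each ball contains exactly those nodes of these attached graphs that are within $r-d$ of $z$. So the identity between the base balls extends to an isomorphism between the full balls.

*Step 3: one finite graph.* Let $A_j\subseteq U_0$ be the image of the base copy of $U_j$ under $\theta_1\circ\dots\circ\theta_j$, and let $\mathbf s_j$ be its target pair. By Step 2, $\mathbf s_{j-1}$ and $\mathbf s_j$ are $r$-twins in $U_0$ at a node of $A_j$.

Let $H$ be induced by the nodes of $U_0$ within distance $r$ of $A_0\cup\dots\cup A_N$. It is finite because degrees are finite. It contains all the balls in question, so consecutive pairs remain $r$-twins in $H$.

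Every component outside $A_j$ has at most one neighbor in $A_j$. So all paths between the targets $\mathbf s_j$ stay in $A_j$, and $E(H,\mathbf s_j)\cong E(K_j,\mathbf s)$. ∎

**Proof of Theorem 1.** Group the instances by the isomorphism type of their cores. Apply Lemmas 3 and 4 to each group, and take the disjoint union of the resulting graphs. This preserves twins and enclosing subgraphs. An $r$-cut-local score is constant along each sequence of twins. ∎

## D Proofs of the Corollaries and Theorems 2 and 3

**Proof of Corollary 1.** Let $f$ be path-determined and $r$-cut-local. The instances $I$ and $C_r(I)$ have the same core. Applying Theorem 1 to them gives

$$f(I)=f(H,\mathbf a_1)=f(H,\mathbf a_2)=f(C_r(I)).$$

Conversely, suppose $f=f\circ C_r$. Then $f$ is path-determined by Observation 1(c) and (d). For every $c$, the definition of robustness gives $C_r(H,\mathbf a)\subseteq B_r(H,\mathbf a,c)$. By Observation 1(d), twins therefore have isomorphic cores, so $f$ is $r$-cut-local. ∎

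**Proof of Corollary 2.** Apply Theorem 1 to two instances $I,I'$ with isomorphic cores. Both $\tau(I)$ and $\tau(I')$ are within $\varepsilon$ of the common value $f(H,\mathbf a_1)=f(H,\mathbf a_2)$. Hence $|\tau(I)-\tau(I')|\le2\varepsilon$.

Define $g(I)$ as the midpoint of the infimum and supremum of $\tau$ over the instances whose core is isomorphic to $C_r(I)$. Then $\|g-\tau\|\le\varepsilon$. For the last claim, $I$ and $J$ have the same core, so $|f(J)-\tau(I)|\le\varepsilon+2\varepsilon$. ∎

**Defining robust distance.** Let $\mathrm{adj}(a,b)$ say that some triple joins $a$ and $b$, in either direction. Put

$$\begin{aligned}
\delta_0(a,b,c)&:=a\ne c\wedge b\ne c\wedge(a=b\vee\mathrm{adj}(a,b)),\\
\delta_{s+1}(a,b,c)&:=\exists p\,\big(\delta_s(a,p,c)\wedge\delta_s(p,b,c)\big),\\
\gamma_s(z;x,y)&:=\forall c\,\big(c=z\vee\delta_s(z,x,c)\vee\delta_s(z,y,c)\big).
\end{aligned}$$

Then $\gamma_s$ has rank $s+1$ and defines the node set of $R_{2^s}$.

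**Proof of Theorem 2.** Both sufficiency claims follow from Corollary 1, Observation 1(d) and Lemma 1.

For necessity in (a), use the score $|C_r(I)|$, the number of core nodes. It belongs to the class by Corollary 1. Since $C_r(J)\subseteq C_r(I)\cap J$, it decreases if $J$ omits a core node.

For (b), use the number of nodes satisfying $\gamma_{q-2}$. This score has depth $q$, and it is path-determined by Observation 1(b). Robust distances cannot decrease in a subgraph. So the score decreases if $J$ omits a node of $R_{2^{q-2}}(I)\supseteq C_{2^{q-2}}(I)$. ∎

**Proof of Corollary 3.** The restricted formula evaluates $\varphi$ on $R_{2^q}(I)$. By Observation 1(b), it is path-determined for every $\varphi$. If $\varphi$ is itself path-determined, the two formulas agree by Lemma 1 and Theorem 2(a), since $R_{2^q}(I)\supseteq C_{2^q-1}(I)$. ∎

**Proof of Theorem 3.** The upper bounds follow from $C_k\subseteq N_k$, Theorem 2(a) and Lemmas 1 and 2.

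For the lower bounds, use the path-determined score $[\mathrm{dist}(u,v)\le n]$. On a single $u$–$v$ path of length $n\ge2$, the procedure $N_k$ preserves it only if $k\ge n-1$. This score belongs to the three classes as follows.

- For $n=r+1$, it is $r$-cut-local by Corollary 1, since $P_{r+1}\subseteq C_r$.
- For $n=2^q$, it has rank $q$, by repeatedly quantifying a midpoint.
- For $n=2t$, a $t$-layer network can test whether some node is within distance $t$ of both targets. ∎

## E Proof of Theorem 4

We use one lemma for the upper bounds and one for the lower bounds.

**Lemma 5.** *If $w\notin S$ and $\rho(w)\le r$, then $w$ lies on a $u$–$v$ path of length at most $(r+3)^2/4$.*

**Proof.** Let $p_0,\dots,p_m=w$ be a shortest path from $S$ to $w$, so $1\le m\le r$. Say $p_0=u$. The node $v$ is not on this path, and we put $p_{-1}=v$. Write $a^+=\max(a,0)$.

For each $0\le i<m$, take a path of length at most $r$ from $w$ to $S$ that avoids $p_i$. Let $p_a$ be its first node with index $a<i$. Let $p_b$ be the last node before $p_a$ with index $b>i$. Call the part between them a *detour*. Its interior contains none of $p_{-1},\dots,p_m$. Since $\mathrm{dist}(w,p_b)=m-b$ and $\mathrm{dist}(p_a,S)=a^+$, its length is at most

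$$(r-m)+(b-a^+).$$

Say that the detour *covers* the integers strictly between $a$ and $b$. These include $i$.

Choose a minimal family of detours covering $0,\dots,m-1$. It has at most $m$ members. Order them by their lower indices $a_j$. By minimality, both $a_j$ and $b_j$ increase strictly. Also $a_{j+2}\ge b_j$, since otherwise detour $j+1$ would be redundant. So the intervals $[a_j^+,b_j]\subseteq[0,m]$ with $j$ of a fixed parity have disjoint interiors, and $\sum_j(b_j-a_j^+)\le2m$.

Let $K$ be the union of the path $p_0,\dots,p_m$ and the chosen detours. Its number of edges is at most

$$m+m(r-m)+2m=m(r+3-m)\le(r+3)^2/4.$$

It contains $v$, because the detour covering $0$ ends there. No node $c\neq w$ separates $w$ from $S$ in $K$: if $c=p_i$ with $0\le i<m$, use a detour covering $i$, and otherwise use the original path. By Observation 1(b) applied to $K$, the node $w$ lies on a $u$–$v$ path in $K$. ∎

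**Chains of fans.** For $m,\ell\ge1$, the instance $F(m,\ell)$ has a *spine* $u=p_0,p_1,\dots,p_m$ and a disjoint *lane* $v=z_0,z_1,\dots,z_{m\ell}$, both of which are paths. For $1\le i\le m$, the node $p_i$ is also joined to every $z_j$ with $(i-1)\ell<j\le i\ell$. These $\ell+1$ nodes form *fan* $i$. Directions are arbitrary.

**Lemma 6.** *The node set of $F(m,\ell)$ is $(m+\ell+2)$-robust. Every $u$–$v$ path through $z_{m\ell}$ has length $m(\ell+1)+1$. Every $u$–$v$ path through $p_m$ has length greater than $(m-1)(\ell+1)$.*

**Proof.** Let $w$ be in fan $i$ and let $c\ne w$. The route through $p_i$ and down the spine has length at most $m+1$. It avoids $c$ unless $c=p_h$ with $h\le i$.

If $h=0$, follow this route to $p_1$ and continue through $z_1$ to $v$. This takes at most $i+2$ steps.

Suppose $h\ge1$. If $h=i$, then $w$ is already on the lane in fan $h$. If $h<i$, go through $p_i,\dots,p_{h+1}$ to $z_{h\ell+1}$, in at most $i-h+1$ steps. In either case, follow the lane to $z_{(h-1)\ell}$ in at most $\ell+1$ steps. This node is $v$ if $h=1$. Otherwise, it reaches $u$ through $p_{h-1}$ in $h$ steps. The whole walk avoids $c$ and has length at most $i+\ell+2$.

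For the other claims, let $z_j$ be in fan $i$. The pair $\{p_i,z_j\}$ separates $S$ from all later spine nodes and all later lane nodes. So a $u$–$v$ path through such a later node contains both $p_i$ and $z_j$. Hence a path through $p_m$ contains the first $m-1$ fans. A path through $z_{m\ell}$ contains every node, where we also use that $z_{m\ell}$ has only two neighbors. ∎

**Proof of Theorem 4.** By Lemma 5, $C_r\subseteq P_L$ for $L=\lfloor(r+3)^2/4\rfloor$. All upper bounds follow from Theorem 2(a) and Lemmas 1 and 2. We turn to the lower bounds.

*(a)* Take $m=\lfloor(r-1)/2\rfloor$ and $\ell=r-2-m\ge1$. Then $F(m,\ell)$ is its own $r$-robust core, so a lossless subgraph must retain $z_{m\ell}$. This requires

$$L\ge m(\ell+1)+1=\lfloor(r-1)^2/4\rfloor+1.$$

*(b)* Use the instance from (a) with $r=2^{q-2}$, and add a single loop at $z_{m\ell}$. The formula

$$\exists z\,\big(\mathtt{rel}(z,z)\wedge\gamma_{q-2}(z;x,y)\big)$$

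is the body of rule (1). It has rank $q$ and is path-determined by Observation 1(b). It holds on this instance and fails on every subgraph without $z_{m\ell}$.

*(c)* We define a score $\psi$, show that a network computes it and that it is path-determined, and then evaluate it on a chain of fans.

Fix $m,\ell\ge1$ and a relation $\mathtt{spine}$. Call a node a *hub* if a path of at most $m$ edges of this relation joins it to $u$. Give $v$ *level* $-1$, and give every other node its distance from $u$ in $G-v$. Let $\psi$ say that there is a path of hubs $u=y_0,\dots,y_m$ such that, for each $1\le i\le m$:

- $y_i$ has level $i$;
- $y_i$ has a *bypass*, meaning a path of length at most $\ell+3$ to a node of level at most $i-2$, with no hub in its interior.

**Computing $\psi$.** The first $m$ layers find the hubs and all levels up to $m$. The next $\ell+2$ layers compute sets $Y_i^s$, for all $i$ in parallel. Here $Y_i^0$ contains the nodes of level at most $i-2$, and $Y_i^{s+1}$ adds the non-hubs with a neighbor in $Y_i^s$. A hub of level $i$ has a bypass exactly when it has a neighbor in $Y_i^{\ell+2}$. A further $m$ layers propagate from $u$ through such hubs, one level at a time. The readout tests whether level $m$ was reached. In total, $2m+\ell+2$ layers suffice.

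**The score is path-determined.** By Observation 1(a), nodes of $E(I)$ have the same levels and hub status in $E(I)$ as in $I$. So a witness in $E(I)$ is a witness in $I$.

Conversely, take a witness in $I$. We first check that $\rho(y_m)<\infty$. Only the deletion of some $y_{i-1}$ can block the path $y_m,\dots,y_0$. In that case, go down to $y_i$ and take its bypass, which avoids the hub $y_{i-1}$ of level $i-1$. The bypass ends at $v$, or at a node that reaches $u$ through levels at most $i-2$. Hence $y_m\in E(I)$, and all $y_i$ lie in $E(I)$ by Observation 1(a).

Suppose the bypass of $y_i$ ends at $z\notin E(I)$. It passes through the unique neighbor $x\in E(I)$ of the component of $z$. Every path from $z$ to $u$ also passes through $x$, so $x$ has lower level than $z$, and we can stop the bypass at $x$. Now every bypass has both ends in $E(I)$, and so it lies in $E(I)$.

**The lower bound.** In $F(m,\ell)$, label the spine edges with $\mathtt{spine}$ and all other edges with a second relation. The hubs are $p_0,\dots,p_m$, and $p_i$ has level $i$. For $i\ge3$, the path

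$$p_i,\ z_{(i-1)\ell+1},\ z_{(i-1)\ell},\ \dots,\ z_{(i-2)\ell},\ p_{i-2}$$

is a bypass of length $\ell+3$. For $i\le2$, enter the lane at $z_{(i-1)\ell+1}$ and follow it to $v$. So $\psi$ holds.

Every subgraph without $p_m$ has at most $m$ hubs, so $\psi$ fails there. Lemma 6 gives $L^*>(m-1)(\ell+1)$. Taking $m=\lfloor t/4\rfloor$ and $\ell=t-2m-2$ gives $L^*=\Omega(t^2)$. ∎

## F Proof of Theorem 5

Use the relations $\mathtt{step}$, $\mathtt{above}$ and $\mathtt{back}$. For a node $c$, put

$$M(c)=\{z\notin\{u,v,c\}:\ \mathtt{step}(c,z)\wedge\mathtt{step}(z,v)\}.$$

Let $\chi$ say that there are distinct non-targets $c,w$ such that:

1. $\mathtt{step}(u,c)$, $\mathtt{step}(c,v)$ and $\mathtt{back}(w,c)$ hold;
2. $M(c)$ is nonempty, excludes $w$, and is strictly linearly ordered by $\mathtt{above}$, whose triples point from larger to smaller elements;
3. $\mathtt{step}$ holds from $u$ to the least element of $M(c)$, from each element to its successor, and from the greatest element to $w$.

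These conditions are first-order.

**The formula is determined by $\vec E$.** For any non-target $c$ with $\mathtt{step}(u,c)$, each $z\in M(c)$ lies on the directed path $u,c,z,v$. So for such a node $c$ in $\vec E(I)$, the set $M(c)$ is the same in $I$ and in $\vec E(I)$. Hence a witness in $\vec E(I)$ is a witness in $I$.

Conversely, let $c,w$ be a witness in $I$. Since $I$ is finite, we can list $M(c)$ as $z_1<\dots<z_n$. Then

$$u,\ z_1,\ \dots,\ z_n,\ w,\ c,\ v$$

is a directed path. So the whole witness lies in $\vec E(I)$.

**No length suffices.** Let $I_n$ have exactly these $n+4$ nodes, and exactly the triples required by the definition of $M(c)$ and conditions 1–3. Then $\chi(I_n)$ holds.

A directed $u$–$v$ path through $w$ must continue from $w$ to $c$, so it avoids $c$ before reaching $w$. It therefore starts with $u,z_1$ and enters $w$ from $z_n$. Each triple among the $z_i$ increases the index by at most one, so the path visits all of them and has length $n+3$.

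For $L<n+3$, the subgraph $\vec P_L(I_n)$ thus omits $w$. It contains no $\mathtt{back}$ triple, and $\chi$ fails on it. ∎
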